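# Sharp error estimates for piecewise constant controls on arbitrary triangulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A semilinear elliptic control problem with box constraints in dimension $n=2,3$ is discretized by piecewise constant controls and piecewise linear states on one triangulation with $N$ elements. Regular triangulations give the order $N^{-1/n}$. We determine what other triangulations can achieve. Assume that the derivative of the integrand with respect to the control is of class $C^{1,1}$, and that the solution is unique and satisfies a second order sufficient condition. For all large $N$ and $\sigma$, we construct solution-dependent triangulations of aspect ratio at most $\sigma$ on which the $L^2$-error of the control is of order
$$\max\{\sigma^{-(n-1)/n}N^{-1/n},\ N^{-2/(n+1)}\}.$$
This order is optimal whenever the optimal control takes a value that it does not take on the boundary. For the Laplacian and smooth data, the order $N^{-2/(n+1)}$ is also attained in the maximum norm, up to a logarithm, if the aspect ratio is unrestricted. An example shows that the exponent $1/n$ cannot be improved when the $C^{1,1}$ assumption is dropped.

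**Keywords:** Distributed control, semilinear elliptic equation, anisotropic triangulation, error estimates, lower bounds.

**AMS subject classification:** 49M25, 49K20, 65N30, 41A25

## 1 Introduction

We study the best accuracy attainable by the standard discretization of the problem

$$
\begin{aligned}
(P)\qquad &\min\ J(u)=\int_\Omega L(x,y_u(x),u(x))\,dx,\\
&Ay_u+f(\cdot,y_u)=u\ \text{ in }\Omega,\qquad y_u=0\ \text{ on }\Gamma,\\
&u\in U^{ad}=\{u\in L^\infty(\Omega)\mid \alpha\le u\le\beta\}.
\end{aligned}
$$

Here $\Omega\subset\mathbb R^n$ is a bounded convex domain with boundary $\Gamma$, and $A$ is an elliptic operator of second order. Controls are approximated by piecewise constants and states by continuous piecewise linear functions, on the same triangulation.

Arada, Casas and Tröltzsch [1] proved that, under a second order condition, the $L^2$-error of the control is $O(h)$ on regular triangulations of mesh size $h$. They obtained the same order in the maximum norm if $n=2$ or if the triangulation is of nonnegative type. In terms of the number $N$ of elements, this is the order $N^{-1/n}$. They left open whether their estimates are optimal.

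We answer this question among all triangulations, keeping the discrete problem unchanged. The answer depends on one of the assumptions of [1], namely that $D_uL$ is Lipschitz in $x$. If no more is assumed, the exponent $1/n$ cannot be improved by any choice of triangulations (Theorem 4).

The situation changes if $D_uL$ is of class $C^{1,1}$, which includes the model example of [1]. Let the solution $\bar u$ be unique and satisfy the second order condition. For all large $N$ and $\sigma$ we construct a triangulation with at most $N$ elements, of aspect ratio at most $\sigma$, on which the $L^2$-error is bounded by a multiple of

$$\max\{\sigma^{-(n-1)/n}N^{-1/n},\ N^{-2/(n+1)}\}\tag{1.1}$$

(Theorem 1 and Corollary 1). Thus the number of elements that yields the error $h$ in [1] can yield $h^{4/3}$ in the plane and $h^{3/2}$ in space. For the Laplacian and smooth data, and with unrestricted aspect ratio, we obtain the same orders in the maximum norm up to a logarithm (Theorem 2 and Corollary 2).

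The last part of the paper contains the lower bounds. If $\bar u$ takes a value that it does not take on $\Gamma$, then a multiple of (1.1) bounds the error from below, even in $L^1$ (Theorem 3). For tracking functionals this covers every nonconstant optimal control. For these functionals we also show that the gain for the control forces a loss for the gradient of the adjoint state, and that our triangulations make this exchange at the optimal rate.

We now place these results in the literature. First order estimates for piecewise constant controls go back to Falk [7], and local solutions of semilinear problems are treated by Casas and Tröltzsch [4]. Higher orders are known when the control is represented differently: by piecewise linear functions (Casas [3]), by variational discretization (Hinze [10]), or by post-processing (Meyer and Rösch [13]). The last two reach $N^{-2/n}$ under suitable assumptions. Theorem 3 shows that no mesh design allows piecewise constant controls to match them.

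The exponent $2/(n+1)$, and the idea of cutting the cells of a coarse grid into thin slabs across the gradient, come from Davydov's work [5] on the approximation of a given function on convex partitions; see also Davydov, Kozynenko and Skorokhodov [6]. Davydov proves that this exponent is optimal for $C^2$ functions whose Hessian is definite at some point. Hannukainen, Korotov and Křížek [9] observed that arbitrary subdivisions of a regular mesh inherit its energy norm estimate. The locking of finite element functions by very flat elements is known as a cause of divergence (Babuška and Aziz [2], Oswald [14], Kučera [11]).

The partitions in [5], [6] need not be conforming, and no differential equation is solved on them. To our knowledge, the following points are new. We obtain conforming triangulations with the optimal aspect ratio, and we estimate the solutions of the nonconvex discrete control problem on them. For the maximum norm we use locking on purpose: it makes the discrete state on the fine mesh behave like the one on the coarse regular mesh. Finally, our lower bounds require neither $C^2$ regularity nor an assumption on a Hessian, because the boundary values force the necessary curvature.

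## 2 General assumptions and notation

The domain $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is bounded, convex and of class $C^{1,1}$. The operator $Ay=-\sum_{i,j}D_i(a_{ij}D_jy)$ is uniformly elliptic with Lipschitz coefficients, and $a(y,v)=\int_\Omega\sum_{i,j}a_{ij}D_jyD_iv\,dx$. The first two assumptions are those of [1].

**A1** - The function $f$ is measurable in $x$, and nondecreasing and of class $C^2$ in $y$. For bounded $y$, the functions $f$, $D_yf$, $D_{yy}f$ are bounded and $D_{yy}f$ is Lipschitz in $y$, uniformly in $x$.

**A2** - The function $L$ is measurable in $x$ and of class $C^2$ in $(y,u)$, with $D_{uu}L\ge m>0$. The following hold uniformly for bounded $(y,u)$. The functions $|L|$ and $|D_yL|$ have majorants in $L^2(\Omega)$ and $L^p(\Omega)$, respectively, where $n<p<\infty$. The function $D_uL$ is Lipschitz in $x$. The Hessian of $L$ in $(y,u)$ is bounded and Lipschitz in $(y,u)$, uniformly in $x$.

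Except in Theorem 4, we also require:

**A3** - The function $D_uL$ is of class $C^{1,1}$ on bounded subsets of $\overline\Omega\times\mathbb R^2$.

The adjoint state $\varphi_u\in H^1_0(\Omega)$ solves $A^*\varphi_u+D_yf(\cdot,y_u)\varphi_u=D_yL(\cdot,y_u,u)$. For a solution $\bar u$ of $(P)$ we write $\bar y=y_{\bar u}$, $\bar\varphi=\varphi_{\bar u}$ and $\bar d=\bar\varphi+D_uL(\cdot,\bar y,\bar u)$. The upper bounds use the second order condition of [1]:

**(SSC)** There are $\delta,\tau>0$ such that $J''(\bar u)v^2\ge\delta\|v\|_2^2$ for every $v\in L^\infty(\Omega)$ with $v\ge0$ where $\bar u=\alpha$, $v\le0$ where $\bar u=\beta$, and $v=0$ where $|\bar d|\ge\tau$.

We write $\|\cdot\|_{q,D}$ for the norm of $L^q(D)$ and omit $D=\Omega$. The projection onto $[\alpha,\beta]$ is denoted by $\operatorname{Proj}$. The positive constants $c$ and $C$ may depend on the data and on the regular family of Section 4, but not on the individual triangulation.

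**Remark 1** *If $D_uL$ does not depend on $x$, then* **A3** *follows from* **A2**. *This applies to the tracking functional*
$$L(x,y,u)=\tfrac12(y-y_d(x))^2+\tfrac\kappa2u^2,\qquad y_d\in L^4(\Omega),\quad\kappa>0.\tag{2.1}$$

## 3 Characterization and stability of the optimal control

By [1, Section 3], the functions $y_u$ and $\varphi_u$ are bounded in $W^{2,p}(\Omega)\subset C^1(\overline\Omega)$ for $u\in U^{ad}$, and
$$\|y_u-y_v\|_{H^2}+\|\varphi_u-\varphi_v\|_{H^2}\le C\|u-v\|_2\qquad\forall\,u,v\in U^{ad}.\tag{3.1}$$
Moreover, $J'(u)v=\int_\Omega(\varphi_u+D_uL(x,y_u,u))v\,dx$ and
$$J''(u)v^2=\int_\Omega\big((D_{yy}L-\varphi_uD_{yy}f)z_v^2+2D_{yu}L\,z_vv+D_{uu}L\,v^2\big)\,dx,$$
where $z_v\in H_0^1(\Omega)$ solves $Az_v+D_yf(\cdot,y_u)z_v=v$. Hence **A1**-**A2** give
$$|J''(u)v^2-J''(\bar u)v^2|\le C\|u-\bar u\|_\infty\|v\|_2^2.\tag{3.2}$$

Let $\Psi(x,y,\varphi)$ be the unique root $t$ of $\varphi+D_uL(x,y,t)=0$. Put $s_u=\Psi(\cdot,y_u,\varphi_u)$ and $\bar s=s_{\bar u}$. Then $\bar u=\operatorname{Proj}(\bar s)$ by [1, Theorem 5]. By **A3** and the implicit function theorem, $\Psi$ is of class $C^{1,1}$ on bounded sets. The chain rule and (3.1) yield
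$$\bar s\in W^{2,p}(\Omega),\qquad \|s_u-\bar s\|_\infty+\|s_u-\bar s\|_{H^1}\le C\|u-\bar u\|_2.\tag{3.3}$$
For (2.1) we simply have $\bar s=-\bar\varphi/\kappa$.

**Lemma 1** *Let* **A1**-**A3** *and (SSC) hold. There is $\varrho>0$ such that*
$$\|u-\bar u\|_2\le C\|u-\operatorname{Proj}(s_u)\|_2\qquad\text{for all }u\in U^{ad}\text{ with }\|u-\bar u\|_2\le\varrho.$$

*Proof.* Put $w=\operatorname{Proj}(s_u)$. By (3.3), $\|w-\bar u\|_\infty\le\|s_u-\bar s\|_\infty\le C\varrho$. We have $\bar d=D_uL(\cdot,\bar y,\bar u)-D_uL(\cdot,\bar y,\bar s)$. So wherever $|\bar d|\ge\tau$, the distance from $\bar s$ to $[\alpha,\beta]$ is at least $c\tau$, and $w=\bar u$ there if $\varrho$ is small. Thus (SSC) applies to $w-\bar u$. With (3.2) we obtain, for small $\varrho$,
$$\tfrac\delta2\|w-\bar u\|_2^2\le(J'(w)-J'(\bar u))(w-\bar u)\le J'(w)(w-\bar u).$$
The definition of $w$ implies $(\varphi_u+D_uL(\cdot,y_u,w))(w-\bar u)\le0$ pointwise. By (3.1), the right-hand side above is therefore at most $C\|u-w\|_2\|w-\bar u\|_2$. Hence $\|w-\bar u\|_2\le C\|u-w\|_2$, and the triangle inequality ends the proof. □

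## 4 Finite-element approximation of $(P)$

A *triangulation* $\mathcal T$ is a finite face-to-face partition of a polytope $\overline\Omega_{\mathcal T}\subset\overline\Omega$ into nondegenerate simplices. Let $d_T$ be the diameter of $T$, and $r_T$ the diameter of its inscribed ball. The *aspect ratio* of $\mathcal T$ is $\sigma(\mathcal T)=\max_Td_T/r_T$.

Let $U_{\mathcal T}$ be the space of piecewise constant functions, and $\Pi$ the $L^2$-projection onto it. Let $V_{\mathcal T}$ consist of the continuous functions that are affine on each element and vanish outside $\Omega_{\mathcal T}$. We denote by $y_{\mathcal T}(u),\varphi_{\mathcal T}(u)\in V_{\mathcal T}$ the Galerkin solutions of the state and adjoint equations, the latter with $y_{\mathcal T}(u)$ in place of $y_u$. The discrete problem is
$$(P_{\mathcal T})\qquad\min\ J_{\mathcal T}(u)=\int_{\Omega_{\mathcal T}}L(x,y_{\mathcal T}(u),u)\,dx,\qquad u\in U_{\mathcal T},\quad\alpha\le u\le\beta.$$
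It has a solution by compactness. As in [1, Theorem 6], whose proof does not involve the shape of the elements, every solution $u$ satisfies
$$u_{|T}=\operatorname{Proj}(s_T),\qquad\text{where}\quad\int_T\big(\varphi_{\mathcal T}(u)+D_uL(x,y_{\mathcal T}(u),s_T)\big)\,dx=0.\tag{4.1}$$
Values outside $\Omega_{\mathcal T}$ do not enter $(P_{\mathcal T})$. We measure control errors on $\Omega_{\mathcal T}$, and accordingly extend discrete controls by $\bar u$ to the rest of $\Omega$.

Our triangulations will be subdivisions of a *regular family* $(\mathcal T_h)$, which we suppose given for all small $h>0$. This means that $ch\le r_K\le d_K\le h$ for $K\in\mathcal T_h$, that the boundary vertices lie on $\Gamma$, and that $\Omega\setminus\Omega_h$ lies within distance $Ch^2$ of $\Gamma$. Here and below, the index $h$ stands for $\mathcal T_h$. For $w\in H^2(\Omega)\cap H_0^1(\Omega)$, the nodal interpolant satisfies
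$$h\|w-I_hw\|_{H^1}+h^{n/2}\|w-I_hw\|_\infty\le Ch^2\|w\|_{H^2}.\tag{4.2}$$

Let $R_{\mathcal T}$ and $R^*_{\mathcal T}$ be the Ritz projections onto $V_{\mathcal T}$ associated with $A$ and $A^*$. If $\mathcal T$ subdivides $\mathcal T_h$, then $V_h\subset V_{\mathcal T}$. Céa's lemma and the duality argument therefore give
$$\|w-R_{\mathcal T}w\|_2+h\|w-R_{\mathcal T}w\|_{H^1}\le Ch^2\|w\|_{H^2},\tag{4.3}$$
and likewise for $R_{\mathcal T}^*$, whatever the shape of the elements. We set
$$\gamma(\mathcal T)=\sup\big\{\|w-R_{\mathcal T}w\|_\infty+\|w-R^*_{\mathcal T}w\|_\infty\ \big|\ w\in H^2\cap H_0^1,\ \|w\|_{H^2}\le1\big\}.$$
On any simplex, affine functions satisfy $\|v\|_{\infty,T}\le C|T|^{-1/6}\|v\|_{6,T}$. Apply this to $I_hw-R_{\mathcal T}w$ and $I_hw-R^*_{\mathcal T}w$. The embedding $H^1\subset L^6$, (4.2) and (4.3) then give
$$\gamma(\mathcal T)\le Ch\,\big(\min_Tr_T\big)^{-1/2}.\tag{4.4}$$

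## 5 Construction of the triangulations

### 5.1 Subdivision along level sets

**Lemma 2** *Let $\mathcal M$ be a triangulation, and let $g$ be continuous, affine on each element and integer-valued at the vertices. Put $k_K=\max\{1,\operatorname{osc}_Kg\}$ for $K\in\mathcal M$. There is a subdivision $\mathcal T$ of $\mathcal M$ with the following properties, in which the constants are absolute.*

*(a) Its vertices are the points that divide each edge $[z,z']$ of $\mathcal M$ into $\max\{1,|g(z)-g(z')|\}$ equal parts.*

*(b) Each $K\in\mathcal M$ contains at most $Ck_K$ elements $T$, and $\operatorname{osc}_Tg\le1$ on each of them.*

*(c) If $T\subset K$, then $r_T\ge c\,r_K/k_K$.*

*In barycentric coordinates, $\mathcal T$ depends only on the combinatorics of $\mathcal M$ and the nodal values of $g$.*

*Proof.* We first construct $\mathcal T$ and then estimate its elements.

*Step 1.* Call the vertices and edges of $\mathcal M$ *old*, and number them. An element on which $g$ is constant is left unchanged. Any other element $K$ is the union of $k_K$ slabs $K\cap\{j\le g\le j+1\}$ with $j\in\mathbb Z$. All these cells meet face to face.

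An edge of $K$ *crosses* a slab if $g\le j$ at one end and $g\ge j+1$ at the other. Its part inside the slab is called a *step*. Every vertex of the slab is an end of a step. We shall triangulate the slabs without further vertices, in such a way that every simplex has a step among its edges. For $n=2$ there are two steps, and it suffices to cut each quadrilateral by a diagonal.

For $n=3$ there are three or four steps. We first choose a diagonal in every quadrilateral face.

- If the face contains old vertices, take the diagonal through the first of them.
- If it contains no old vertex and lies in a face of $K$, two of its sides are steps. Join the upper end of the step on the earlier old edge to the lower end of the other step.
- The remaining quadrilaterals are level sections of $K$. All of them meet the same four edges of $K$. Fix two opposite edges among these four, and always join the points on them.

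If a slab contains old vertices, cone its triangulated boundary from the first one. Each tetrahedron obtained has two vertices on one step. This is clear if there are three steps. If there are four, it holds because the old vertex lies on two of them.

A slab without old vertices is combinatorially a prism, and its two bases are triangulated alike. Consider a triangle of the base. Let $[x_i^-,x_i^+]$, $i=1,2,3$, be the steps at its vertices, listed in the order of the old edges, with $g(x_i^-)=j$. Take the tetrahedra
$$x_1^-x_1^+x_2^-x_3^-,\qquad x_1^+x_2^-x_2^+x_3^-,\qquad x_1^+x_2^+x_3^-x_3^+.\tag{5.1}$$
They induce the chosen diagonals. Each has a step as an edge, and its other two vertices lie in the interior of two other crossing edges. Projection along the step shows that such a tetrahedron does not degenerate when these two vertices slide inside their edges. Sliding them to the level $j$, we see that all tetrahedra are oriented as in a straight prism. The piecewise affine map from the straight prism thus preserves orientation, and it maps the boundary homeomorphically onto the boundary of the slab. By the mapping degree it is a homeomorphism. This proves (a) and (b).

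*Step 2.* Let $T\subset K$ lie in a slab, put $k=k_K$, and let $\ell$ be affine with $|\ell|\le1$ on $T$. We claim that $|\ell|\le Ck$ on $K$. Applied to the barycentric coordinates of $T$, this bounds their gradients by $Ck/r_K$ and proves (c).

Let $z_i$ be the vertices of $K$ and $\lambda_i$ its barycentric coordinates, numbered so that $T$ contains a step on $[z_0,z_1]$. There is an affine function of $g$ that agrees with $\ell$ on this edge. It is bounded by $1$ on the slab and by $2k+1$ on $K$. After subtracting it, we may assume that $\ell(z_0)=\ell(z_1)=0$ and $|\ell|\le2$ on $T$. By (a), each nonzero value of a $\lambda_i$ at a vertex of $T$ is at least $1/k$. This settles the case $n=2$. For $n=3$, let $x,x'$ be the other two vertices of $T$.

- If neither lies in the open edge $(z_2,z_3)$, then $\lambda_3=0<\lambda_2$ at one of them and $\lambda_2=0<\lambda_3$ at the other. Hence $|\ell(z_2)|,|\ell(z_3)|\le2k$.
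- If both lie in this edge, then $|\ell(z_2)|,|\ell(z_3)|\le4k+2$.
- Otherwise we may assume $x'\in(z_2,z_3)$ and $\lambda_3(x)=0<\lambda_2(x)$. Put $q=|g(x')-g(z_2)|$, so that $1\le q\le k$ and $\lambda_3(x')\ge q/k$. Since $|g(x)-g(z_2)|\le q+1$, property (a) gives $\lambda_2(x)\ge1/(q+2)$. Thus $|\ell(z_2)|\le6q$ and $|\ell(z_3)|\le(2+6q)k/q\le8k$. □

### 5.2 Subdivisions that preserve the Ritz projection

The usual maximum norm estimates for the Ritz projection do not cover the meshes of Lemma 2. We therefore insert thin layers that lock all the new degrees of freedom of the state, while leaving those of the control free.

**Lemma 3** *Let $g_0$ be continuous, affine on each element of $\mathcal T_h$ and integer-valued at the vertices. Suppose that $\operatorname{osc}_Kg_0\le k$ for all $K\in\mathcal T_h$, where $k\ge1$. For every $\theta>0$ there is a subdivision $\mathcal T$ of $\mathcal T_h$ with at most $Ckh^{-n}$ elements such that $\operatorname{osc}_Tg_0\le5$ for all $T\in\mathcal T$, and*
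$$\|R_{\mathcal T}w-R_hw\|_\infty+\|R_{\mathcal T}^*w-R_h^*w\|_\infty\le\theta\|w\|_{H^2}\qquad\forall\,w\in H^2\cap H_0^1.\tag{5.2}$$
*The constant $C$ does not depend on $\theta$.*

*Proof.* Throughout the proof, $h$ and $g_0$ are fixed and a parameter $\eta$ tends to zero.

*Step 1.* Let $K\in\mathcal T_h$ have the vertices $z_0,\dots,z_n$. For $i=0,\dots,n$, let $\Theta_i$ be the homothety of ratio $1-i\eta$ about the barycenter of $K$. The shell between $\Theta_iK$ and $\Theta_{i+1}K$ consists of one frustum for each facet of $K$. Triangulate these frusta as in (5.1), following the order of the $z_j$, or by a diagonal if $n=2$. Together with the simplices $\Theta_nK$, this gives a subdivision $\mathcal M^\eta$ of $\mathcal T_h$ with $O(h^{-n})$ elements.

Define a piecewise affine function $g$ on $\mathcal M^\eta$ by
$$g(\Theta_iz_j)=g_0(z_j)+1\quad\text{if }i=j\ge1,\qquad g(\Theta_iz_j)=g_0(z_j)\quad\text{otherwise}.$$
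Let $\mathcal T^\eta$ be the subdivision of $\mathcal M^\eta$ given by Lemma 2. It has at most $Ckh^{-n}$ elements. For small $\eta$ we have $|g-g_0|\le2$, and so $\operatorname{osc}_Tg_0\le5$.

*Step 2.* We show that, with $C_*$ independent of $\eta$,
$$\|v\|_\infty\le C_*\|v\|_{H^1}\qquad\forall\,v\in V_{\mathcal T^\eta}.\tag{5.3}$$
Each simplex of a shell has exactly one edge of the form $[\Theta_iz_j,\Theta_{i+1}z_j]$. This edge is not subdivided, since $g$ changes by at most one along it. All other edges lie in the two facets opposite its ends, and these facets converge to a facet of $K$. Their subdivisions do not depend on $\eta$ in barycentric coordinates. Therefore every vertex of $\mathcal T^\eta$ belongs to an $(n-1)$-dimensional face of $\mathcal T^\eta$ whose measure is bounded below independently of $\eta$. Since $v$ is affine on this face, the trace inequality on hyperplanes gives (5.3).

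*Step 3.* Suppose that $v^\eta\in V_{\mathcal T^\eta}$ converges weakly to $v$ in $H^1_0(\Omega)$ along a sequence $\eta\to0$. We claim that $v\in V_h$.

For each $i$, the functions $v^\eta\circ\Theta_i$ converge weakly to $v$ in $H^1(K)$. Their traces are piecewise affine on a triangulation of $\partial K$ that does not depend on $\eta$, so the same is true of the trace of $v$. Taking $i=n$, we also see that $v_{|K}$ is piecewise affine on a triangulation whose vertices all lie on edges of $K$.

Every edge of $K$ has an end $z_i$ with $i\ge1$. Along its images under $\Theta_0$ and $\Theta_i$, the increments of $g$ differ by one. By Lemma 2(a), these images are divided into coprime numbers of equal parts. The two divisions have no interior point in common, so $v$ is affine along the edge. It follows that $v$ is affine on $K$. As $v=0$ outside $\Omega_h$, the claim is proved.

*Step 4.* Fix $w\in H^1_0(\Omega)$ and put $e^\eta=R_{\mathcal T^\eta}w-R_hw\in V_{\mathcal T^\eta}$. This family is bounded in $H^1$, and $a(e^\eta,v)=0$ for all $v\in V_h$. By Step 3, its only weak limit point is zero. Hence
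$$a(e^\eta,e^\eta)=a(w-R_hw,e^\eta)\longrightarrow0.$$
The projections are uniformly bounded on $H^1_0$, and the unit ball of $H^2\cap H^1_0$ is compact in $H_0^1$. So the convergence is uniform on this ball. The same argument applies to the adjoint projections, and (5.3) yields (5.2) for small $\eta$. □

## 6 Error-estimates for the state and the adjoint state

Since **A1** contains no growth condition, the discrete states must be bounded pointwise. The quantity $\gamma(\mathcal T)$ is all that is needed for this.

**Lemma 4** *Let* **A1**-**A2** *hold, let $\mathcal T$ subdivide $\mathcal T_h$, and let $h+\gamma(\mathcal T)$ be sufficiently small. For every $u\in U^{ad}$, the functions*
$$R_{\mathcal T}y_u-y_{\mathcal T}(u)\qquad\text{and}\qquad R^*_{\mathcal T}\varphi_u-\varphi_{\mathcal T}(u)$$
*are bounded by $Ch^2$ in $H^1(\Omega)$ and in $L^\infty(\Omega)$.*

*Proof.* Put $M=1+\sup_{U^{ad}}\|y_u\|_\infty$. Let $\tilde f$ be obtained from $f$ by truncating its second argument to $[-M,M]$, and let $\tilde y\in V_{\mathcal T}$ be the discrete state for $\tilde f$. The function $e=R_{\mathcal T}y_u-\tilde y$ satisfies
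$$a(e,v)=\int_\Omega Fv\,dx\quad\forall\,v\in V_{\mathcal T},\qquad F=\tilde f(\cdot,\tilde y)-\tilde f(\cdot,y_u).$$
Since $\tilde f$ is monotone and Lipschitz in $y$, we have $a(e,e)\le C\|R_{\mathcal T}y_u-y_u\|_2\|e\|_2$. With (4.3) we get $\|e\|_{H^1}+\|F\|_2\le Ch^2$.

Now $e=R_{\mathcal T}\zeta$, where $\zeta\in H_0^1(\Omega)$ solves $A\zeta=F$. Therefore $\|e\|_\infty\le(C+\gamma(\mathcal T))\|\zeta\|_{H^2}\le Ch^2$. In particular $\|\tilde y-y_u\|_\infty\le C(h^2+\gamma(\mathcal T))\le1$. The truncation is thus inactive, and $\tilde y=y_{\mathcal T}(u)$.

The function $e^*=R^*_{\mathcal T}\varphi_u-\varphi_{\mathcal T}(u)$ satisfies
$$a(v,e^*)+\int_\Omega D_yf(x,\tilde y)e^*v\,dx=\int_\Omega F^*v\,dx\qquad\forall\,v\in V_{\mathcal T},$$
where
$$F^*=D_yL(\cdot,y_u,u)-D_yL(\cdot,\tilde y,u)+D_yf(\cdot,\tilde y)R_{\mathcal T}^*\varphi_u-D_yf(\cdot,y_u)\varphi_u.$$
By the first part and (4.3), $\|F^*\|_2\le Ch^2$. Since $D_yf\ge0$, both bounds for $e^*$ follow as they did for $e$. □

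## 7 Error-estimates for the optimal control

In this section, **A1**-**A3** hold, and $\bar u$ is the unique solution of $(P)$ and satisfies (SSC). We write $\bar u_{\mathcal T}$ for an arbitrary solution of $(P_{\mathcal T})$, and $b(\mathcal T)=\|\bar s-\Pi\bar s\|_{2,\Omega_{\mathcal T}}$.

**Proposition 1** *Let $\mathcal T$ subdivide $\mathcal T_h$, and let $h+\gamma(\mathcal T)+b(\mathcal T)$ be sufficiently small. Then*
$$\|\bar u-\bar u_{\mathcal T}\|_{2,\Omega_h}\le C\big(b(\mathcal T)+h^2\big),\tag{7.1}$$
$$\|\bar u-\bar u_{\mathcal T}\|_{\infty,\Omega_h}\le C\Big(\max_T\operatorname{osc}_T\bar s+h^2+\|\bar y-R_{\mathcal T}\bar y\|_{\infty,\Omega_h}+\|\bar\varphi-R^*_{\mathcal T}\bar\varphi\|_{\infty,\Omega_h}\Big).\tag{7.2}$$

*Proof.* Write $u=\bar u_{\mathcal T}$.

*Step 1.* We show that $\|u-\bar u\|_2\to0$ along any sequence with $h+\gamma(\mathcal T)+b(\mathcal T)\to0$. By Lemma 4, (4.3), **A2** and $|\Omega\setminus\Omega_h|\le Ch^2$, we have $|J_{\mathcal T}-J|\le Ch$ on $U^{ad}$. The discrete controls $\operatorname{Proj}(\Pi\bar s)$ tend to $\bar u$ in $L^2$. Comparison with them shows that the controls $u$ form a minimizing sequence for $(P)$. Its weak* limit points solve $(P)$, by the proof of [1, Theorem 3]. Hence $u\to\bar u$ weakly*, and $y_u\to\bar y$ uniformly. Consequently,
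$$\tfrac m2\|u-\bar u\|_2^2\le\int_\Omega L(x,\bar y,u)\,dx-J(\bar u)-\int_\Omega D_uL(x,\bar y,\bar u)(u-\bar u)\,dx\longrightarrow0.$$
We may therefore apply Lemma 1 to $u$.

*Step 2.* Put $s_{\mathcal T}=\Psi(\cdot,y_{\mathcal T}(u),\varphi_{\mathcal T}(u))$. By Lemma 4 and (4.3), this function is uniformly bounded and $\|s_{\mathcal T}-s_u\|_2\le Ch^2$. The mean value theorem turns (4.1) into
$$\int_T\omega\,(s_T-s_{\mathcal T})\,dx=0,$$
where $\omega\ge m$ is an average of $D_{uu}L$. Thus the numbers $s_T$ are bounded, and then so is $\omega$. Let $Q$ assign to a function its $\omega$-weighted mean on each element. This operator is uniformly bounded on $L^2(\Omega_h)$ and fixes $U_{\mathcal T}$, so
$$\|v-Qv\|_{2,\Omega_h}\le C\|v-\Pi v\|_{2,\Omega_h}\le Ch\|\nabla v\|_{2,\Omega_h}.\tag{7.3}$$
The last step is the Poincaré inequality, whose constant on any simplex is at most $Cd_T$. Since $u=\operatorname{Proj}(Qs_{\mathcal T})$ on $\Omega_h$, we obtain from (7.3) and (3.3)
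$$
\begin{aligned}
\|u-\operatorname{Proj}(s_u)\|_{2,\Omega_h}&\le\|Q(s_{\mathcal T}-s_u)\|_{2,\Omega_h}+\|(Q-I)(s_u-\bar s)\|_{2,\Omega_h}+\|(Q-I)\bar s\|_{2,\Omega_h}\\
&\le C\big(h^2+h\|u-\bar u\|_2+b(\mathcal T)\big).
\end{aligned}
$$
On $\Omega\setminus\Omega_h$ we have $u=\operatorname{Proj}(\bar s)$, so by (3.3) this set contributes at most $Ch\|u-\bar u\|_2$. Lemma 1 now gives (7.1) for small $h$.

*Step 3.* On each element,
$$|u-\bar u|\le|Qs_{\mathcal T}-\bar s|\le\|s_{\mathcal T}-\bar s\|_{\infty,T}+\operatorname{osc}_T\bar s.$$
By Lemma 4 and (3.1),
$$\|y_{\mathcal T}(u)-R_{\mathcal T}\bar y\|_\infty\le Ch^2+(C+\gamma(\mathcal T))\|y_u-\bar y\|_{H^2}\le C(h^2+\|u-\bar u\|_2),$$
and likewise for the adjoint state. Now (7.2) follows from the Lipschitz continuity of $\Psi$, from (7.1), and from $b(\mathcal T)\le C\max_T\operatorname{osc}_T\bar s$. □

**Theorem 1** *Let* **A1**-**A3** *hold, and let the solution $\bar u$ be unique and satisfy (SSC). There is $C_0>0$ such that, for all small $h$ and all $\varepsilon\in[C_0h^2,h]$, some subdivision $\mathcal T$ of $\mathcal T_h$ satisfies*
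$$\#\mathcal T\le Ch^{1-n}/\varepsilon,\qquad\sigma(\mathcal T)\le Ch/\varepsilon,\qquad\|\bar u-\bar u_{\mathcal T}\|_{2,\Omega_h}\le C\varepsilon,$$
$$\|\bar y-y_{\mathcal T}(\bar u_{\mathcal T})\|_{H^1}+\|\bar\varphi-\varphi_{\mathcal T}(\bar u_{\mathcal T})\|_{H^1}\le Ch.$$

*Proof.* Let $\tilde s$ be continuous and piecewise affine on $\mathcal T_h$, with
$$\|\nabla\tilde s\|_{\infty,\Omega_h}\le C,\qquad\|\nabla(\bar s-\tilde s)\|_{2,\Omega_h}\le Ch.\tag{7.4}$$
By (3.3), one may take $\tilde s=I_h\bar s$. Apply Lemma 2 to $\mathcal T_h$ and the function $g$ with nodal values $\lfloor\tilde s/\varepsilon\rfloor$. Then $k_K\le Ch/\varepsilon$ and $r_T\ge c\varepsilon$, which gives the bounds on $\#\mathcal T$ and $\sigma(\mathcal T)$.

Since $0\le\tilde s-\varepsilon g\le\varepsilon$, we have $\operatorname{osc}_T\tilde s\le2\varepsilon$. The Poincaré inequality, applied to $\bar s-\tilde s$, gives $b(\mathcal T)\le C(\varepsilon+h^2)$. Moreover $\gamma(\mathcal T)\le CC_0^{-1/2}$ by (4.4). For large $C_0$ and small $h$, Proposition 1 therefore yields the estimate for the control. The last estimate follows from it, Lemma 4, (4.3) and (3.1). □

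**Corollary 1** *Under the assumptions of Theorem 1, for all sufficiently large $N$ and $\sigma$ there is a subdivision $\mathcal T$ of some $\mathcal T_h$, with $h\le CN^{-1/(n+1)}$, such that $\#\mathcal T\le N$, $\sigma(\mathcal T)\le\sigma$ and*
$$\|\bar u-\bar u_{\mathcal T}\|_{2,\Omega_{\mathcal T}}\le C\max\{\sigma^{-(n-1)/n}N^{-1/n},\ N^{-2/(n+1)}\}.$$

*Proof.* Put $t=c_1\min\{\sigma,N^{1/(n+1)}\}$, $h=(C_1t/N)^{1/n}$ and $\varepsilon=h/t$. Choose first $C_1$ large and then $c_1$ small. Since $(ht)^n\le C_1c_1^{n+1}$, we have $\varepsilon\ge C_0h^2$. For large $N$ and $\sigma$ we also have $\varepsilon\le h$. Theorem 1 gives $\#\mathcal T\le CN/C_1\le N$, $\sigma(\mathcal T)\le Ct\le\sigma$, and an error of at most $Ct^{-(n-1)/n}N^{-1/n}$. □

**Remark 2** *The construction does not require the exact solution, since (7.4) asks only for first order accuracy. For (2.1), solve the discrete problem on $\mathcal T_h$. By Proposition 1 and Lemma 4, the function $-\varphi_h(\bar u_h)/\kappa$ has the second property in (7.4). Project it, in the Dirichlet norm, onto the convex set $\{v\in V_h\mid|\nabla v|\le\Lambda\}$. If $\Lambda$ is large enough, this set contains $I_h\bar s$, and the projection has both properties. No boundary edge is then subdivided, so all boundary vertices still lie on $\Gamma$.*

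**Theorem 2** *Under the assumptions of Theorem 1, for all small $h$ and all $\varepsilon\in[h^2,h]$ there is a subdivision $\mathcal T$ of $\mathcal T_h$ with $\#\mathcal T\le Ch^{1-n}/\varepsilon$ and*
$$\|\bar u-\bar u_{\mathcal T}\|_{\infty,\Omega_h}\le C\big(\varepsilon+\|\bar s-I_h\bar s\|_{\infty,\Omega_h}+\|\bar y-R_h\bar y\|_{\infty,\Omega_h}+\|\bar\varphi-R_h^*\bar\varphi\|_{\infty,\Omega_h}\big).$$

*Proof.* Apply Lemma 3 with $\theta=h^2$ to the function $g_0$ with nodal values $\lfloor\bar s/\varepsilon\rfloor$. We may take $k\le Ch/\varepsilon$. Then
$$\operatorname{osc}_T\bar s\le6\varepsilon+2\|\bar s-I_h\bar s\|_{\infty,\Omega_h},$$
and in particular $b(\mathcal T)\le Ch$. By (5.2) and (4.4), $\gamma(\mathcal T)\le\gamma(\mathcal T_h)+h^2\le Ch^{1/2}$. So (7.2) holds, and (5.2) allows us to replace $R_{\mathcal T},R^*_{\mathcal T}$ by $R_h,R_h^*$ in it. □

**Corollary 2** *Assume in addition that $A=-\Delta$, that $\Gamma$ is of class $C^\infty$, and that $\bar y,\bar\varphi\in W^{2,\infty}(\Omega)$. For all large $N$ there is a subdivision $\mathcal T$ of some $\mathcal T_h$, with $h\le CN^{-1/(n+1)}$, such that $\#\mathcal T\le N$ and*
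$$\|\bar u-\bar u_{\mathcal T}\|_{\infty,\Omega_{\mathcal T}}\le CN^{-2/(n+1)}(\log N)^{(n-1)/(n+1)}.$$

*Proof.* For the Laplacian on a smooth domain and a regular family, Schatz and Wahlbin [15] proved that
$$\|w-R_hw\|_{\infty,\Omega_h}\le C|\log h|\inf_{v\in V_h}\|w-v\|_{\infty,\Omega_h}.$$
For $w=\bar y$ and $w=\bar\varphi$, the right-hand side is $O(h^2|\log h|)$. By **A3**, also $\bar s\in W^{2,\infty}(\Omega)$. Apply Theorem 2 with $\varepsilon=h^2|\log h|$ and $h=C_1(N\log N)^{-1/(n+1)}$, where $C_1$ is large. □

By Schauder theory [8], the regularity of $\bar y$ and $\bar\varphi$ required here holds if $f$, $D_yf$ and $D_yL$ are Hölder continuous in $x$, uniformly for bounded $(y,u)$.

## 8 Lower bounds

### 8.1 Optimality of the preceding estimates

Neither uniqueness nor (SSC) is needed in this subsection. We assume instead that
$$\bar u(\Omega)\not\subset\bar u(\Gamma).\tag{8.1}$$
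If $D_uL$ does not depend on $x$, then $\bar u$ is constant on $\Gamma$, and (8.1) says only that $\bar u$ is not constant.

**Lemma 5** *Let* **A1**-**A3** *and (8.1) hold. There are a set $G\subset\Omega$ of positive measure, on which $\nabla\bar s\ne0$, and a constant $C$ with the following property. Let $T\subset\overline\Omega$ be a simplex containing a point $x_0\in G$, and let $w_T$ be its width in the direction of $\nabla\bar s(x_0)$. Then, for all $v\in\mathbb R$ and $q\in\mathbb R^n$,*
$$w_T+d_T^2\le\frac C{|T|}\int_T|\bar u-v|\,dx,\qquad d_T\le Cw_T+\frac C{|T|}\int_T|\nabla\bar s-q|\,dx.\tag{8.2}$$

*Proof.* The proof has three steps.

*Step 1.* We find points where the level sets of $\bar u$ are curved, using the contact set argument of Aleksandrov's maximum principle [8, Chapter 9]. By (8.1), there is a nondegenerate interval $[t_1,t_2]\subset(\alpha,\beta)\cap\bar u(\Omega)$ that does not meet $\bar u(\Gamma)$. The open set $D=\{t_1<\bar u<t_2\}$ has its closure in $\Omega$, and $\bar u=\bar s$ on $D$. The function
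$$W=\log\big((\bar s-t_1)(t_2-\bar s)\big)\in W^{2,p}_{loc}(D)$$
tends to $-\infty$ at $\partial D$. So for each $q\ne0$, the function $W(x)-q\cdot x$ attains its maximum in $D$. Let $Z$ be the set of all such maximum points. Then $\nabla W(Z)=\mathbb R^n\setminus\{0\}$.

Since $p>n$, the map $\nabla W$ is differentiable almost everywhere, and the area formula [12] gives $|\nabla W(Z)|\le\int_Z|\det D^2W|\,dx$. Hence $D^2W$ is invertible, and therefore negative definite, on a subset of $Z$ of positive measure. On the hyperplane orthogonal to $\nabla\bar s$, the form $D^2W$ is a multiple of $D^2\bar s$. We have thus found a set of positive measure of points $x_0\in D$ at which $\nabla\bar s$ is differentiable and nonzero, and $H=D^2\bar s(x_0)$ is definite on the hyperplane orthogonal to $\nu=\nabla\bar s(x_0)/|\nabla\bar s(x_0)|$.

*Step 2.* At such a point, homogeneity gives, for $|\xi|\le1$,
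$$|\xi|^2\le C(|\nu\cdot\xi|+|H\xi\cdot\xi|),\qquad|\xi|\le C(|\nu\cdot\xi|+|H\xi|).$$
Put $S=\{\frac14,\frac12,1\}$. For $t\in S$ we have
$$\bar u(x_0+t\xi)-v=(\bar u(x_0)-v)+t\,\nabla\bar s(x_0)\cdot\xi+\tfrac{t^2}2H\xi\cdot\xi+o(|\xi|^2).$$
The coefficients of a quadratic polynomial in $t$ are bounded by a multiple of its values on $S$. Also, $\nabla\bar s(x_0+\xi)-\nabla\bar s(x_0+\xi/2)=\frac12H\xi+o(|\xi|)$. Absorbing the remainders, we find an integer $j$ such that, for $|\xi|\le1/j$ and all $v$ and $q$,
$$|\nu\cdot\xi|+|\xi|^2\le j\sum_{t\in S}|\bar u(x_0+t\xi)-v|,\qquad|\xi|\le j|\nu\cdot\xi|+j\sum_{t\in S}|\nabla\bar s(x_0+t\xi)-q|.\tag{8.3}$$
For fixed $j$, the points with $\operatorname{dist}(x_0,\Gamma)\ge1/j$ and $|\nabla\bar s(x_0)|\ge1/j$ that satisfy (8.3) form a closed set. For some $j$ this set has positive measure, and we call it $G$.

*Step 3.* Put $\vartheta=1/(j\operatorname{diam}\Omega)\le1$. Insert $\xi=\vartheta(x-x_0)$ in (8.3) and integrate over $x\in T$. The map $x\mapsto x_0+t\vartheta(x-x_0)$ sends $T$ into itself and has Jacobian $(t\vartheta)^n$. So the integrals of the two sums are bounded by multiples of the integrals in (8.2). Finally, the mean of $|\ell|$ over a simplex is at least $c\max|\ell|$ for every affine function $\ell$, with $c$ depending only on $n$. Applying this to $\nu\cdot\xi$ and to the components of $\xi$ gives (8.2). □

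**Theorem 3** *Let* **A1**-**A3** *hold, and let $\bar u$ be a solution of $(P)$ satisfying (8.1). There is $c>0$ such that the following holds for every triangulation $\mathcal T$ with $N$ elements and $|\Omega\setminus\Omega_{\mathcal T}|\le c$. For every $v\in U_{\mathcal T}$, the error $E=\|\bar u-v\|_{1,\Omega_{\mathcal T}}$ satisfies*
$$E\ge c\max\{\sigma(\mathcal T)^{-(n-1)/n}N^{-1/n},\ N^{-2/(n+1)}\}.\tag{8.4}$$
*If $L$ has the form (2.1), then for every $\chi\in V_{\mathcal T}$ the error $E'=\|\nabla(\bar\varphi-\chi)\|_{1,\Omega_{\mathcal T}}$ satisfies*
$$E\,(E+E')^{n-1}\ge c/N.\tag{8.5}$$

*Proof.* Let $|\Omega\setminus\Omega_{\mathcal T}|\le|G|/4$. Discard the elements that miss $G$. Discard also those on which the mean of $|\bar u-v|$ exceeds $4E/|G|$, whose total measure is at most $|G|/4$. The remaining elements have total measure at least $|G|/2$.

On each of them, Lemma 5 gives $w_T+d_T^2\le CE$. Moreover $d_T\le\sigma(\mathcal T)r_T\le\sigma(\mathcal T)w_T$. Since $|T|\le w_Td_T^{n-1}$, we obtain
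$$|G|/2\le CNE\,\min\{E^{1/2},\ \sigma(\mathcal T)E\}^{n-1},$$
which is (8.4).

For (2.1), discard in addition the elements on which the mean of $|\nabla(\bar\varphi-\chi)|$ exceeds $4E'/|G|$. A total measure of at least $|G|/4$ remains. Since $\bar s=-\bar\varphi/\kappa$, the second inequality in (8.2) gives $d_T\le C(E+E')$ on the remaining elements. Hence $|T|\le CE(E+E')^{n-1}$ for each of them, and (8.5) follows. □

**Remark 3** *Under (8.1), Corollary 1 is sharp in both $N$ and $\sigma$, and Corollary 2 is sharp up to the logarithm. The order $N^{-2/(n+1)}$ requires an aspect ratio of at least $cN^{1/(n+1)}$. For (2.1), inequality (8.5) shows that the two errors in Theorem 1 cannot be reached with fewer than $ch^{1-n}/\varepsilon$ elements. The estimates of [1] correspond to the end $\varepsilon=h$ of this optimal family. We do not know whether the logarithm in Corollary 2 can be removed, or whether that corollary holds with aspect ratio $O(N^{1/(n+1)})$.*

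### 8.2 An example without assumption A3

**Theorem 4** *For every $\Omega$, $A$ and $f$ as in Section 2, there is a problem $(P)$ satisfying* **A2**, *with $D_uL$ of class $C^1$, that has the following properties. Its solution $\bar u$ is unique and satisfies (SSC). For every triangulation with $N\ge2$ elements and $|\Omega_{\mathcal T}|\ge|\Omega|/2$,*
$$\inf_{v\in U_{\mathcal T}}\|\bar u-v\|_{1,\Omega_{\mathcal T}}\ge cN^{-1/n}(\log N)^{-2}.$$

*Proof.* Put $\psi(x)=\sum_{i=1}^n3^{-i}\cos x_i$. If $\psi$ were affine on a segment, it would be constant on the whole line, being analytic and bounded. This is impossible, because the amplitude of the first nonconstant term exceeds the sum of the later amplitudes. By periodicity and compactness, there is $\mu>0$ such that the mean of $|\psi-\ell|$ is at least $\mu$ on every unit segment, for every affine $\ell$.

For $B\ge2$ define
$$u_d(x)=\sum_{k\ge1}k^{-2}B^{-k}\psi(B^kx).$$
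This function is of class $C^1$, and $|u_d|<1$. Take $\alpha=-1$, $\beta=1$ and
$$L(x,y,u)=\tfrac12(y-y_{u_d}(x))^2+\tfrac12(u-u_d(x))^2.$$
The unique solution is $\bar u=u_d$. Since $\bar\varphi=0$, we have $J''(\bar u)v^2\ge\|v\|_2^2$ for all $v$.

Consider a segment of length $B^{-k}$. Replace the terms of index $j<k$ by their first order Taylor polynomials, and bound those of index $j>k$ by their maxima. For any constant $v$, the mean of $|u_d-v|$ on the segment is then at least
$$\mu k^{-2}B^{-k}-C\sum_{j<k}j^{-2}B^{j-2k}-C\sum_{j>k}j^{-2}B^{-j}\ \ge\ (\mu-C/B)\,k^{-2}B^{-k},$$
with absolute constants $C$. Fix $B$ so that $C/B\le\mu/2$. At least half of any longer segment can be covered by disjoint segments of length $B^{-k}$, so the mean on it is at least $\frac\mu4k^{-2}B^{-k}$.

Let $T$ be a simplex with $d_T\ge2B^{-k}$. The chords parallel to its longest edge and of length at least $d_T/2$ fill at least half of its volume. By Fubini's theorem,
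$$\int_T|u_d-v|\,dx\ge\tfrac\mu8k^{-2}B^{-k}|T|.$$
Choose the least $k\ge1$ with $N(2B^{-k})^n\le|\Omega|/4$. The elements with $d_T\ge2B^{-k}$ then have total measure at least $|\Omega|/4$. Since $B^{-k}\ge cN^{-1/n}$ and $k\le C\log N$, summation over these elements proves the theorem. □
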